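# A $\sqrt{\log n}$ Threshold for the Joint Diagonalisation of Spline Priors and Auto-Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equidistant observations of a smooth mean in stationary Gaussian noise are considered, with a smoothing spline prior of fixed order on the mean. The marginal likelihood becomes tractable if the coefficients of the data in a fixed orthonormal basis are treated as independent. We study the smallest Kullback–Leibler error that such a basis can guarantee over all smoothing parameters and all noise spectra that have dynamic range at most $\kappa$ and satisfy a weighted Sobolev condition. For $\kappa$ between a large constant and any fixed power of $\log n$, this error has the exact order
$$\min\big\{\kappa,\ \sqrt{\log n}\,\log^{3/2}(e+\kappa/\sqrt{\log n})\big\},$$
whereas the Demmler–Reinsch basis has error of order $\kappa$. In this range the Demmler–Reinsch basis is therefore rate optimal if and only if $\kappa=O(\sqrt{\log n})$. Above the threshold, an explicit rotation of it attains the optimal rate.

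## 1 Introduction

Let the data follow the regression model
$$Y_i=f(t_i)+\sigma\epsilon_i,\qquad t_i=\frac{i-1}{n-1},\qquad i=1,\dots,n, \tag{1}$$
where $f$ is smooth and the noise is a centred stationary Gaussian process with covariance matrix $R$ and spectral density $\rho$. Both $f$ and $\rho$ are unknown.

Krivobokova, Serra, Rosales and Klockmann [1] estimate both functions from the marginal likelihood under a spline prior of order $q$. Their method rests on the Demmler–Reinsch basis. It diagonalises the prior exactly and, by Lemma 1 of [1], it diagonalises $R$ up to entries of order $1/n$ for sufficiently smooth $\rho$. One transformation of the data then serves for every smoothing parameter and every $\rho$. However, the number of neglected entries is of order $n^2$. This raises the questions of how large their joint effect is and whether another basis would make it smaller.

For the noise alone, the error of particular transforms has a long history. Pearl [2] and Unser [3] compare sinusoidal transforms with the Karhunen–Loève transform, and Klockmann and Krivobokova [4] give entrywise bounds for the cosine transform. Subba Rao and Yang [5] express the difference between the Gaussian and Whittle likelihoods through boundary terms. Thornton [6] obtains the limiting divergence of the best Fourier-diagonal model for autoregressions.

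A second line of work reduces the leakage between frequencies that causes these errors. Examples are data tapers, see Dahlhaus [7], and the local cosine bases that Israel [8] applies to time-frequency localisation operators. These devices are not designed to keep a spline prior diagonal. We know of no lower bound over all bases for the joint problem in [1].

In this paper we obtain such a bound, together with a matching construction. We use a weighted Sobolev class of spectra with $\sup\rho/\inf\rho\le\kappa$. Separately, the prior can be diagonalised without error, and the noise with an error polylogarithmic in $\kappa$. Jointly, the two requirements conflict in each of about $\log n$ frequency octaves. For $\kappa$ between a large constant and a fixed power of $\log n$, we determine the resulting error up to constant factors. The proofs use neither Lemma 1 of [1] nor asymptotic formulae for the Demmler–Reinsch functions.

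Section 2 defines the error criterion and the new bases. Section 3 states the lower bounds and the optimal rate, and Section 4 concludes. The proofs are collected in the Appendix.

## 2 Construction of the Bases

The order $q\ge1$ is fixed and $n>q$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $q$ and may change from line to line. The symbol $\asymp$ means equality up to such factors.

### 2.1 Bayesian Model and Error Criterion

Let $K$ be the penalty matrix of the natural splines of degree $2q-1$, scaled to unit knot spacing, and let $K^+$ be its pseudo-inverse. The range $\mathcal V$ of $K$ is the orthogonal complement of the polynomials of degree less than $q$. The prior in [1] is flat on these polynomials, so the marginal likelihood involves only the projection of $Y$ on $\mathcal V$.

A *basis* is an $n\times(n-q)$ matrix $\Phi$ whose columns are an orthonormal basis of $\mathcal V$. Given $\sigma^2$ and a smoothing parameter $\lambda>0$,
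$$\Phi^TY\sim N\big(0,\ \sigma^2\Phi^T(R+\lambda^{-1}K^+)\Phi\big).$$
The Demmler–Reinsch basis $\Phi_q$ consists of eigenvectors of $K$.

The smallest Kullback–Leibler divergence of $N(0,\Sigma)$ from a law with independent coordinates is
$$\mathcal D(\Sigma)=\tfrac12\Big(\sum_j\log\Sigma_{jj}-\log\det\Sigma\Big). \tag{2}$$
Define the joint, prior and noise errors by
$$D(\Phi;\lambda,\rho)=\mathcal D\{\Phi^T(R+\lambda^{-1}K^+)\Phi\},\quad D_0(\Phi)=\mathcal D(\Phi^TK^+\Phi),\quad D_1(\Phi,\rho)=\mathcal D(\Phi^TR\Phi).$$
They satisfy
$$\max\{D_0(\Phi),D_1(\Phi,\rho)\}\le\sup_{\lambda>0}D(\Phi;\lambda,\rho)\le D_0(\Phi)+D_1(\Phi,\rho). \tag{3}$$
The first inequality follows by letting $\lambda$ tend to $0$ and to $\infty$. For the second, the signal and noise coefficients together have divergence $D_0+D_1$ from the product of their marginals. Adding signal and noise cannot increase this divergence.

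For $\kappa\ge e$ put $\ell=\log\kappa$. Let $\mathcal C_\kappa$ consist of the positive even functions $\rho$, locally absolutely continuous on $(0,\pi]$, with
$$\frac{\sup\rho}{\inf\rho}\le\kappa,\qquad \int_0^\pi\tan(\omega/2)\,\{(\log\rho)'(\omega)\}^2\,d\omega\le\ell^2 . \tag{4}$$
The first condition corresponds to the eigenvalue bounds $[\delta,1/\delta]$ in [1], with $\kappa=\delta^{-2}$. The second is a Sobolev condition in the variable $\log\sin(\omega/2)$, so it treats all time scales alike. The classes increase with $\kappa$. Their union contains every positive spectral density with a Hölder continuous derivative on the circle. We write
$$\bar D_1(\Phi,\kappa)=\sup_{\rho\in\mathcal C_\kappa}D_1(\Phi,\rho),\qquad \bar D(\Phi,\kappa)=\sup_{\rho\in\mathcal C_\kappa}\ \sup_{\lambda>0}D(\Phi;\lambda,\rho).$$

### 2.2 Boundary Equations and Algorithm

Identify $\phi\in\mathbb R^n$ with the polynomial $p(z)=\sum_i\phi_iz^{i-1}$. With $z=e^{\mathrm i\omega}$, its norm is that of $L^2(d\omega/2\pi)$. Put
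$$x(\omega)=\sum_{l\in\mathbb Z}(\omega+2\pi l)^{-2q},\qquad y(\omega)=-\frac{1}{2q}\log x(\omega). \tag{5}$$
Thus $x$ is the spectrum of the prior, and $y=\log|\omega|+O(1)$ is a logarithmic frequency.

Let $X$ be the restriction of $K^+$ to $\mathcal V$, and set $\Omega=-(2q)^{-1}\log X$. For an interval $I$, let $\mathcal V_I$ be the span of the eigenvectors of $\Omega$ with eigenvalue in $I$. The operator $X$ differs from multiplication by $x$ through the boundary term
$$Wp=xp-Xp .$$
Section A.1 shows that $W$ has rank at most $2q$. For $q=1$, the equation $Wp=0$ says that the vector $Xp$ vanishes at both ends of the sample.

**Algorithm 1.** Choose positive integers $1/h$ and $k$. For each band $I=[lh,(l+1)h)$, $l\in\mathbb Z$:

1. Set $\mathcal N_I=\{p\in\mathcal V_I:\ WX^ap=0\text{ for all integers }-k\le a<k\}$.
2. Set $\mathcal M_I=\mathcal V_I\ominus\mathcal N_I$, which has dimension at most $4qk$.
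3. In each of $\mathcal N_I$ and $\mathcal M_I$, take an orthonormal eigenbasis of the compression of $X$.

The resulting vectors form the basis $\Phi^{h,k}$.

The boundary effect of a band is thereby concentrated in the few vectors of $\mathcal M_I$. Cutting a spectrum into short bands and splitting off a few vectors from each is the device behind the Weyl–von Neumann theorem [9, Chapter X]. The equations in step 1 play the role of the vanishing moments of Alpert et al. [10].

**Theorem 1.** *Let $\kappa\ge e$.*

*(i) The Demmler–Reinsch basis satisfies $\bar D(\Phi_q,\kappa)\le C\kappa$.*

*(ii) There are $h_0,C_0>0$, depending only on $q$, with the following property. If $1/h\in\mathbb N$, $1/\kappa\le h\le\min(h_0,\ell^{-2})$ and $k=2+\lceil C_0\ell/\log(1/h)\rceil$, then*
$$D_0(\Phi^{h,k})\le Ch\log n,\qquad \bar D_1(\Phi^{h,k},\kappa)\le Ck\,\frac{\log^3(e\kappa h)}{h}.$$

In particular, for all $\kappa\ge e$,
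$$\inf_\Phi\bar D_1(\Phi,\kappa)\le C\ell^6,\qquad \inf_\Phi\bar D(\Phi,\kappa)\le C(\ell^2\sqrt{\log n}+\ell^6).$$
To see this, take $1/h\asymp\ell^2$ and $1/h\asymp\ell^2+\ell^{-2}\sqrt{\log n}$ respectively, and use (i) if $h<1/\kappa$.

## 3 Lower Bounds and Optimal Rates

Theorem 1 trades prior error against noise error. When $\kappa$ is polynomial in $1/h$ and $n$ is large, no basis obtains a better trade, up to constants.

**Theorem 2.** *There is $\eta_0=\eta_0(q)>0$ such that the following holds. Let $0<\eta\le\eta_0$, $\eta^{-1}\le\kappa\le\eta^{-2}$ and $C\log^2(1/\eta)\le J\le\log n$. Then every basis with $D_0(\Phi)\le\eta J$ satisfies*
$$\bar D_1(\Phi,\kappa)\ge c\,\frac{\log^3(e\kappa\eta)}{\eta}.$$
*The bound already holds over a subfamily of $\mathcal C_\kappa$ that depends only on $(q,\kappa,\eta,J)$ and is bounded in every Hölder norm.*

Balancing the two errors gives the main result.

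**Theorem 3.** *There is $\kappa_0=\kappa_0(q)$ such that, for every $\alpha>0$, all $n\ge n_0(q,\alpha)$ and all $\kappa_0\le\kappa\le(\log n)^\alpha$,*
$$\inf_\Phi\bar D(\Phi,\kappa)\asymp\min\Big\{\kappa,\ \sqrt{\log n}\,\log^{3/2}\Big(e+\frac{\kappa}{\sqrt{\log n}}\Big)\Big\},\qquad \bar D(\Phi_q,\kappa)\asymp\kappa .$$
*The implied constants depend only on $q$ and $\alpha$.*

For fixed large $\kappa$ one may take $\eta=1/\kappa$ and $J=\kappa^2$ in Theorem 2. For all large $n$, every basis then has worst-case joint error at least $c\kappa$ over a family of smooth spectra that does not depend on $n$. This family lies within the assumptions of [1].

For a single spectral peak with unknown time scale, even constant factors cannot be gained cheaply.

**Theorem 4.** *Let $\rho$ be a positive $C^2$ function on $[0,\infty)$ that equals $1$ outside a compact subset of $(0,\pi)$, and put $\rho_\tau(\omega)=\rho(\tau|\omega|)$. For any basis, with $\gamma=\{1+D_0(\Phi)\}/\log n$,*
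$$\frac1{\log n}\int_1^n\big|D_1(\Phi,\rho_\tau)-D_1(\Phi_q,\rho_\tau)\big|\,\frac{d\tau}{\tau}\le C_{q,\rho}\,(\gamma+\sqrt\gamma).$$

Hence bases with prior error $o(\log n)$ have the same noise error as $\Phi_q$ up to $o(1)$, except on a vanishing logarithmic proportion of the time scales $\tau$.

## 4 Conclusions

For a fixed, sufficiently large dynamic range and $n\to\infty$, the basis chosen in [1] cannot be improved over $\mathcal C_\kappa$ by more than a factor depending on $q$. This optimality ends once $\kappa$ exceeds the order $\sqrt{\log n}$. It then pays to give up exact diagonalisation of the prior, and the linear dependence on $\kappa$ becomes polylogarithmic.

The results concern the error of the likelihood, uniformly over $\lambda>0$. They do not bound the risk of the resulting estimators, and the lower bounds do not cover a restricted range of $\lambda$. For $\kappa$ beyond every power of $\log n$, Theorem 1 still applies, but the exact order remains open.

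## Appendix A Auxiliary Results

### A.1 The Penalty and its Boundary Term

We have $\mathcal V=\{(1-z)^q\psi:\deg\psi<n-q\}$. Put $S(z)=(1-z)^q(1-1/z)^q$ and $g=Sx$. We use two standard facts on splines [11].

- The function $g$ is the symbol of the Toeplitz Gram matrix $G$ of the cardinal B-splines of order $q$. It is a Laurent polynomial of degree $q-1$, with $c\le g\le1$ on the circle.
- $K=\Delta^TG^{-1}\Delta$, where $\Delta$ is the matrix of $q$-th differences. Indeed, the $q$-th derivative of the natural interpolant of $\phi$ has B-spline coefficients $G^{-1}\Delta\phi$.

Consequently, for $p=(1-z)^q\psi$,
$$\langle Xp,p\rangle=\int g|\psi|^2\frac{d\omega}{2\pi}=\int x|p|^2\frac{d\omega}{2\pi}. \tag{6}$$
Since $\|\psi\|\le n^q\|p\|$, the spectrum of $\Omega$ lies in $[-\log n,y(\pi)]$.

Write $Xp=(1-z)^q\chi$ and $w=g\psi-S\chi$. By polarisation of (6), the coefficients of $w$ with indices $0,\dots,n-q-1$ vanish. Hence there are real polynomials $A,B$ of degree less than $q$, linear in $p$, with
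$$z^qw=A(z)+z^{n+q-1}B(1/z),\qquad Wp=\frac{z^qw}{(z-1)^q}. \tag{7}$$
Time reversal commutes with $X$ and interchanges $A$ and $B$ up to sign. Define
$$|A|_r^2=\sum_{l<q}A^{(l)}(1)^2r^{2l},\qquad b_t(p)=e^{(2q+1)t}\big(|A|_{e^t}^2+|B|_{e^t}^2\big).$$

On $(0,\pi)$ we have $e^y\asymp\omega$ and $y'(\omega)\asymp\cot(\omega/2)$, because $x''>0$ and $x'(\pi)=0$. Near zero, $x^{-1/(2q)}=\omega\{1+O(\omega^{2q})\}$ extends to a univalent function that is real on the real axis. Its inverse gives an analytic map $z(\zeta)=1+\mathrm i\zeta+O(\zeta^2)$ such that
$$x\{z(\zeta)\}=\zeta^{-2q},\qquad 1-|z(\zeta)|\asymp\operatorname{Im}\zeta\qquad(|\zeta|\le c,\ \operatorname{Im}\zeta>0).$$
Here $x=g/S$ is viewed as a rational function of $z$.

**Lemma 1.** *Let $p\in\mathcal V_{[t-2,t+2]}$ with $\|p\|\le1$. Put $\xi=e^t$, $x_0=\xi^{-2q}$, $b=b_t(p)$ and $\varepsilon=\|Xp/x_0-p\|$.*

*(i) We have $b\le C$. If $t\le-C$, then also $b\le C\{\varepsilon+1/(n\xi)\}$.*

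*(ii) For $1/2\le|z|\le1$ and $a=|1-z|>0$,*
$$|Wp(z)|^2\le Cb\,x_0(x_0+a^{-2q})\,\frac{\xi}{(\xi+a)^2}.$$

*(iii) If $s\le\min(t-1,-C)$ and $ne^s\ge C$, then*
$$\int_{s-1\le y\le s}\Big|\frac{Wp}{x-x_0}\Big|^2d\omega\ge c\,e^{-4q(t-s)}\,b .$$

*Proof.* (i) We may assume $p\ne0$, so that $c/n\le\xi\le C$. Write $w=(g-x_0S)\psi-S(\chi-x_0\psi)$. By (6), $\|\psi\|\le C\xi^{-q}$ and $\|\chi-x_0\psi\|\le C\varepsilon x_0\xi^{-q}$. The Cauchy–Schwarz inequality gives, for $1/2\le|z|<1$,
$$|w(z)|\le C\xi^{-q}(1-|z|)^{-1/2}\big\{|g(z)-x_0S(z)|+\varepsilon x_0|S(z)|\big\}. \tag{8}$$
The same holds for the time-reversed vector.

Suppose $q$ points $z_l$ in this annulus lie within $Cr$ of $1$ and at mutual distance at least $cr$. Lagrange interpolation gives $|A|_r\le C\max_l|A(z_l)|$, and likewise for $B$. If all $|z_l|^n$ are below a small constant, the second term of $z^qw$ in (7) can be absorbed. Then $|A|_r+|B|_r$ is at most $C$ times the largest value of the right side of (8) at these points.

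Let $\Gamma$ be a large constant. If $\xi\le1/(2q\Gamma)$, use $r=\Gamma\xi$ and $z_l=1-lr$, $l=1,\dots,q$. Then $|z_l|^n\le e^{-c\Gamma}$ and (8) is at most $C\xi^{-q-1/2}$, so $b\le C$. For larger $\xi$, all coefficients of $w$ are bounded and the same conclusion holds.

For the second claim put $\varepsilon'=\varepsilon+\Gamma/(n\xi)$. By the first claim we may assume $\varepsilon'\le\pi/(2q)$. Use $r=\xi$ and
$$z_l=z\big(\xi e^{\mathrm i(\pi l/q+\varepsilon')}\big),\qquad l=0,\dots,q-1 .$$
At these points $1-|z_l|\ge c\varepsilon'\xi$, so $|z_l|^n\le e^{-c\Gamma}$. Also $|g-x_0S|=|S||x-x_0|\le C\varepsilon'$. Thus (8) yields $b\le C\varepsilon'$.

(ii) By Taylor's formula, $|z^qw|^2\le Cb\,\xi^{-2q-1}(1+a/\xi)^{2q-2}$. Divide by $a^{2q}$.

(iii) The positive frequencies in question form an interval of length $\asymp e^s$. On it, $|Wp/(x-x_0)|^2\ge ce^{2qs}|w|^2$. Interpolating at $q$ equally spaced points and averaging over their offset gives $\int|A|^2d\omega\ge ce^s|A|_{e^s}^2$, and likewise for $B$. By partial integration, the cross term arising from (7) is at most $C|A|_{e^s}|B|_{e^s}/n$. The integral is therefore at least $cb_s(p)$, and $b_s(p)\ge e^{-4q(t-s)}b$. ∎

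### A.2 Leakage of an Arbitrary Basis

Let $p_j$ be the vectors of a basis. We attach two probability measures on the $y$-axis to each of them:

- $\mu_j$ is the image of $|p_j|^2d\omega/2\pi$ under $y$;
- $\nu_j$ is the spectral measure of $p_j$ for $\Omega$.

We write $\mu_j(F;\mathcal B)$ for the integral of $F$ over $\mathcal B$. Put
$$x_j=\langle Xp_j,p_j\rangle=e^{-2qy_j},\qquad d=|y-y_j|,\qquad v_j=\nu_j\{\min(1,d^2)\}.$$
Since $e^a-1-a\ge\min(1,a^2)/e$,
$$2D_0(\Phi)=\sum_j\nu_j\Big(\frac x{x_j}-1-\log\frac x{x_j}\Big)\ge\frac1e\sum_jv_j. \tag{9}$$

The letter $Q$ denotes intervals $[l,l+1)$, $l\in\mathbb Z$. If $y_j\in[l,l+1)$, let $p_j'$ be the projection of $p_j$ on $\mathcal V_{[l-1,l+2]}$. Set $b_j=b_{y_j}(p_j')$, $r_j=p_j-p_j'$ and $\tilde r_j=Xp_j'/x_j-p_j'$. Then $\|r_j\|^2+\|\tilde r_j\|^2\le Cv_j$, and
$$(x-x_j)p_j'=Wp_j'+x_j\tilde r_j,\qquad p_j=\frac{Wp_j'}{x-x_j}+r_j+\frac{x_j}{x-x_j}\tilde r_j . \tag{10}$$

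On $\mathcal V_{[l-1,l+2]}$ the form $b_t(\cdot)$ with $t=l$ has rank at most $2q$ and bounded norm, hence bounded trace. Together with Lemma 1(i) this gives
$$\sum_{j:\,y_j\in Q}b_j\le C,\qquad b_j\le C\big(\sqrt{v_j}+e^{-y_j}/n\big)\quad\text{if }y_j\le-C. \tag{11}$$
For $d\ge1$ we have $|x-x_j|\asymp x+x_j$. So (10) and Lemma 1(ii),(iii) imply
$$\mu_j\{d\ge a\}\le C(e^{-a}b_j+v_j),\qquad a\ge1, \tag{12}$$
$$\mu_j[s-1,s]\ge ce^{-4q(y_j-s)}b_j-Cv_j,\qquad C-\log n\le s\le\min(y_j-1,-C). \tag{13}$$

Let $\mathcal B_t$ be the event that $t$ lies between $y$ and $y_j$. For a locally absolutely continuous function $u$ of $y$, put $U=u(y)-u(y_j)$. By the Cauchy–Schwarz inequality, for any weight $F\ge0$,
$$\sum_j\mu_j\{U^2F(d)\}\le\int u'(t)^2\sum_j\mu_j\{d\,F(d);\mathcal B_t\}\,dt . \tag{14}$$
The sums may run over any subfamily of the basis.

**Lemma 2.** *Suppose that for a subfamily of the basis the functions $(x-x_j)p_j$ span a space of dimension at most $2q$. Then, summing over this subfamily,*
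$$\sum_j\mu_j(d;\ \mathcal B_t,\ d\le a)\le Ca\qquad\text{for all }t\in\mathbb R,\ 0<a\le1 .$$

*Proof.* Let $\zeta=e^{-2qt}(1+\mathrm ia)$. The linear map
$$p_j\mapsto\Big(\frac1{x_j-\zeta}-\frac1{x-\zeta}\Big)p_j=\frac{(x-x_j)p_j}{(x-\zeta)(x_j-\zeta)}$$
has rank at most $2q$ and norm at most $2/\operatorname{Im}\zeta$. Its squared Frobenius norm is thus at most $8q/(\operatorname{Im}\zeta)^2$. On $\mathcal B_t\cap\{a/2<d\le a\}$ the multiplier has modulus at least $c/\operatorname{Im}\zeta$. Hence $\sum_j\mu_j(\mathcal B_t,\ a/2<d\le a)\le C$. Apply this to $a,a/2,a/4,\dots$ and sum. ∎

For the Demmler–Reinsch basis, $v_j=0$ and $(x-x_j)p_j=Wp_j$, so Lemma 2 applies. Moreover, (11) and (12) give
$$\sum_j\mu_j(d\,e^{d/2};\ \mathcal B_t,\ d>1)\le C\sum_jb_je^{-|y_j-t|/4}\le C .$$
By (14),
$$\sum_j\mu_j(U^2e^{d/2})\le C\int u'(t)^2dt\qquad\text{for }\Phi=\Phi_q . \tag{15}$$

### A.3 $R$ and its Log-Spectral Density

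Let $\rho\in\mathcal C_\kappa$. As $D_1$ is scale invariant, we may assume that $u=\log\rho$ takes values in $[0,\ell]$. Regard $u$ as a function of $y$, constant beyond $y(\pi)$. The integral in (4) is then $\asymp\int u'(y)^2dy$, so $|U|\le C\ell\min(1,\sqrt d)$.

Put $\Lambda_j=\log\mu_j(e^u)-\mu_j(u)\ge0$. Then
$$\sum_j\Lambda_j-C\ell^2\le2D_1(\Phi,\rho)\le\sum_j\Lambda_j . \tag{16}$$
For the upper bound, Jensen's inequality in an eigenbasis of $\Phi^TR\Phi$ gives $\log\det\Phi^TR\Phi\ge\sum_j\mu_j(u)$. The last sum is a trace and does not depend on the basis.

For the lower bound, let $\hat u_l$ be the Fourier coefficients of $\log\rho$. By the strong Szegő theorem [12, Chapter 6], $\log\det R-n\hat u_0$ increases with $n$ to $\sum_{l\ge1}l\hat u_l^2$. This limit is $(4\pi)^{-1}$ times the least Dirichlet integral of an extension of $\log\rho$ to the disc. Extending it as a function of $|1-z|$ and using (4) bounds the limit by $\ell^2/2$. Since $R\ge I_n$, interlacing gives $\det\Phi^TR\Phi\le\det R$. Finally, $\sum_j\mu_j(u)\ge n\hat u_0-q\ell$.

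We also use the bound
$$\Lambda_j\le\log\mu_j(e^U)+\log\mu_j(e^{-U})\le2\log\{1+\mu_j(\cosh U-1)\}. \tag{17}$$
The function $\varphi(a)=e^a/(2+a)^2$ increases on $[0,\infty)$. It satisfies $\varphi(a+a')\le e^{a'}\varphi(a)$ for $a'\ge0$, and $\cosh U-1\le CU^2\varphi(|U|)$.

### A.4 Proof of Theorem 1

(i) We have $D_0(\Phi_q)=0$. By (15)–(17), $D_1(\Phi_q,\rho)\le C\varphi(\ell)\ell^2\le C\kappa$. Apply (3).

(ii) *Prior error.* If $p\in\mathcal N_I$ and $WX^kp=0$, then $Xp\in\mathcal N_I$. The block of $X$ that couples $\mathcal N_I$ to $\mathcal M_I$ therefore has rank at most $2q$. Its norm is at most $Ch$ times any eigenvalue of $X$ on $\mathcal V_I$. This block and its transpose contain all off-diagonal entries of $X$ on $\mathcal V_I$, so
$$\sum_{p_j\in\mathcal V_I}\nu_j(d^2)\le Ch^2 . \tag{18}$$
At most $Ch^{-1}\log n$ bands are non-empty. The identity in (9) now gives $D_0\le Ch\log n$.

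*Vectors in $\mathcal N_I$.* These satisfy $x^ap_j=X^ap_j$ for $|a|\le k$. With $H=x/x_j-x_j/x$, it follows that $\mu_j(H^{2k})=\nu_j(H^{2k})$. Now $|H|\ge d$ everywhere, while $|H|\le Cd\le Ch$ on $I$. By (18),
$$\sum_{p_j\in\mathcal N_I}\mu_j(d^{2k})\le d_0^{2k},\qquad d_0=C_1h, \tag{19}$$
with $C_1\ge1$ independent of $k$. Choose $h_0\le e^{-2}$ so that $d_0\le\sqrt h$.

Since $\sqrt d$ is a convex function of $\log d$,
$$\min(1,\sqrt d)\le\sqrt{d_0}+\frac{\log_+(d/d_0)}{\log(1/d_0)}.$$
As $h\le\ell^{-2}$, a sufficiently large $C_0$ ensures that $e^{|U|}\le CF(d)$, where $F(d)=\max(1,d/d_0)^{2k-4}$.

Lemma 2 applies to the vectors of $\mathcal N_I$, because $(x-x_j)p_j=(X-x_j)p_j$ lies in the range of the coupling block. Using the lemma for $d\le d_0$ and (19) for $d>d_0$,
$$\sum_{p_j\in\mathcal N_I}\mu_j\{d\,F(d);\mathcal B_t\}\le Cd_0\max\{1,\operatorname{dist}(t,I)/d_0\}^{-3}.$$
The sum over $I$ is at most $Ch$. By (14) and (17), all these vectors together contribute at most $Ch\ell^2\le C$ to $\sum_j\Lambda_j$.

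*Vectors in $\mathcal M_I$.* Let $\sum^Q$ denote summation over the vectors of all $\mathcal M_I$ with $I\subset Q$. There are at most $N=4qk/h$ of them. We first show that $e_Q=\sum^Q\mu_j(U^2e^{d/2})$ satisfies
$$\sum_Qe_Q\le C\ell^2. \tag{20}$$
Let $F_Q=e^{\operatorname{dist}(y,Q)/4}$, so that $e^{d/2}\le CF_Q^2$, and split
$$F_QUp_j=F_Q\{up_j-u(\Omega)p_j\}+F_Q\{u(\Omega)-u(y_j)\}p_j .$$
The squared norms of the first terms sum to at most a squared Frobenius norm on $\mathcal V_Q$. Computing it in the basis $\Phi_q$ and using (15) bounds the total over $Q$ by $C\ell^2$.

Multiplication by $F_Q$ is bounded from $\mathcal V_Q$ to $L^2$. Indeed, $F_Q$ is bounded within distance $1$ of $Q$, and the remaining part has bounded Frobenius norm by (11) and (12) for $\Phi_q$. Each second term thus has squared norm at most $Ch\int_Iu'^2$. Since $kh\le C$, (20) follows.

Put $L=\log(e\kappa h)$, so that $1\le L\le\ell-1$ and $\ell\le L\log(1/h)$. Define
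$$G_Q=\sup_{y'\in Q,\ y\in\mathbb R}\big\{|u(y)-u(y')|-|y-y'|/2\big\}\in[0,\ell].$$
By (17) and the concavity of the logarithm,
$${\sum}^Q\Lambda_j\le2N\log\{1+C\varphi(G_Q)e_Q/N\}.$$
The intervals with $G_Q\le\ell-L$ together contribute at most $C\varphi(\ell-L)\ell^2\le CL^2/h$. Each remaining interval contributes at most $2N\log(1+C\kappa h)\le CkL/h$.

It remains to count the latter. For such a $Q$ there are $y'\in Q$ and $y$, at some distance $a$, with $|u(y)-u(y')|>\ell-L+a/2$. This forces $a<2L$. The mean of $|u'|$ over an interval of length $a+1$ containing $Q$ and $y$ is then at least
$$\frac{\ell-L+a/2}{a+1}\ge\frac{\ell}{3L}.$$
By the Hardy–Littlewood maximal inequality in $L^2$, there are at most $CL^2$ such intervals. Hence $\sum_j\Lambda_j\le CkL^3/h$, and (16) completes the proof. ∎

### A.5 Proof of Theorem 2

By (9), $\sum_jv_j\le6\eta J$. Put $\mathcal T=[-J/3,-J/4]$ and $L=\log(e\kappa\eta)$.

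*Step 1: the boundary terms cannot all be small.* For $s\in\mathcal T$ let $z_s=z(e^{s+\mathrm i\pi/(2q)})$. Then $x(z_s)=-e^{-2qs}$ and $1-|z_s|\asymp|1-z_s|\asymp e^s$.

With $M=\lceil e^{-s}\rceil$, the polynomial $p=(1-z^M)^{q+1}/(1-z)$ belongs to $\mathcal V$. It satisfies $\|p\|^2\le CM$ and $|p(z_s)|\ge cM$. Expanding $p$ in the basis gives
$$e^s\sum_j|p_j(z_s)|^2\ge c .$$
On the other hand, (10) and Lemma 1(ii) give
$$e^s|p_j(z_s)|^2\le Cb_je^{-|s-y_j|}+Ce^s\big\{|r_j(z_s)|^2+|\tilde r_j(z_s)|^2\big\}.$$
For any polynomial $r$ with coefficients $a_l$, Hilbert's inequality yields
$$\int_{\mathcal T}e^s|r(z_s)|^2ds\le C\sum_{l,l'}\frac{|a_la_{l'}|}{l+l'+1}\le C\|r\|^2 .$$
Sum over $j$ and integrate over $\mathcal T$. By (11), the terms $b_j$ with $y_j\notin\mathcal T$ contribute at most $C$. Therefore
$$cJ\le C\sum_{y_j\in\mathcal T}b_j+C+C\eta J .$$
For small $\eta_0$ this gives $\sum_{y_j\in\mathcal T}b_j\ge c_1J$.

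*Step 2: they are spread over many vectors.* Discard the indices with $v_j>(12/c_1)\eta b_j$. Their $b_j$ sum to at most $c_1J/2$. Let $\mathcal G$ be the set of remaining indices with $y_j\in\mathcal T$. For these, $e^{-y_j}/n\le n^{-2/3}\le\eta$, so (11) gives $b_j\le C(\sqrt{\eta b_j}+\eta)$. Thus
$$\sum_{j\in\mathcal G}b_j\ge cJ,\qquad v_j\le C\eta b_j\ \text{ and }\ b_j\le C\eta\quad(j\in\mathcal G). \tag{21}$$

*Step 3: least favourable spectra.* For a large integer constant $m_0\ge2$, put
$$m=m_0+\Big\lfloor\frac{\log(\kappa\eta)}{24q}\Big\rfloor,\qquad P=\lfloor m/m_0\rfloor .$$
Then $m\asymp P\asymp L$, and the assumption on $J$ ensures $8m^2\le J/20$.

Let $\theta$ be a smooth function with values in $[0,1]$. Take it equal to $1$ on $[-1,0]$ and to $0$ outside $[-1-m,m]$, with $|\theta'|\le2/m$. For $t\in[-2J/5,-J/4]$ define
$$u_t(y)=\ell\sum_{l=0}^{P-1}\theta(y-t-5ml).$$
The summands have disjoint supports, contained in $[-J/2,-J/5]$. Also $\int u_t'^2\le8\ell^2/m_0$. Hence $e^{u_t}\in\mathcal C_\kappa$ if $m_0$ is large. This family does not depend on $n$ and is bounded in every Hölder norm.

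Fix $j\in\mathcal G$. For a set of admissible $t$ of measure $Pm$, one of the points $s=t+5ml$ satisfies $2m\le y_j-s\le3m$. Note that $e^{-12qm}\ge c(\kappa\eta)^{-1/2}\ge c\sqrt\eta$. For such $t$ and small $\eta_0$, (13) and (21) give
$$\mu_j\{u_t=\ell\}\ge c(\kappa\eta)^{-1/2}b_j .$$
The support of $u_t$ is then at distance at least $1$ from $y_j$, so $\mu_j(u_t)\le C\ell b_j$ by (12). Using $b_j\le C\eta$ and concavity,
$$\Lambda_j\ge\log\big\{1+c\kappa(\kappa\eta)^{-1/2}b_j\big\}-C\ell b_j\ge b_j\Big\{\frac c\eta\log(1+c\sqrt{\kappa\eta})-C\ell\Big\}\ge\frac{cb_jL}{\eta}.$$
The last step uses $\ell\le2\log(1/\eta)$. For all other pairs $(j,t)$ we use $\Lambda_j\ge0$.

By (21), the average of $\sum_j\Lambda_j$ over $t$ is at least $cPmL/\eta\ge cL^3/\eta$. The term $C\ell^2$ in (16) is negligible in comparison when $\eta_0$ is small. ∎

### A.6 Proof of Theorem 3

Take $\kappa_0=\max(e,1/\eta_0)$ and $J=\log n$, and put $a=\kappa/\sqrt J$. For large $n$, Theorem 2 applies with $\eta=1/\kappa$. Hence every basis satisfies $D_0>J/\kappa$ or $\bar D_1\ge c\kappa$.

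Together with Theorem 1(i), this gives $\bar D(\Phi_q,\kappa)\asymp\kappa$. If $a\le1$, then $J/\kappa\ge\kappa$, and (3) also gives $\inf_\Phi\bar D\asymp\kappa$.

Let $a>1$ and put $1/h=\lfloor\sqrt J/\log^{3/2}(ea)\rfloor$. For large $n$ we have $1/\kappa\le J^{-1/2}\le h\le J^{-1/3}$. The conditions of Theorem 1(ii) hold, and $k$ is bounded in terms of $q$ and $\alpha$. With $\kappa'=\min(\kappa,h^{-2})$,
$$\log(e\kappa h)\asymp\log(e\kappa'h)\asymp\log(ea),\qquad hJ\asymp h^{-1}\log^3(ea)\asymp\sqrt J\log^{3/2}(ea).$$
The upper bound follows from Theorem 1(ii) and (3). The lower bound follows from (3) and Theorem 2, applied with $\eta=h$ to $\mathcal C_{\kappa'}\subset\mathcal C_\kappa$. ∎

### A.7 Proof of Theorem 4

Constants may now depend on $\rho$. Put $t=-\log\tau$ and write $\varrho_t$ for $\rho_\tau$ as a function of $y$. It is bounded away from zero, has two uniformly bounded derivatives, and equals $1$ for $|y-t|\ge C_2$.

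Let $E$ be the compression of $R$ to $\mathcal V$ minus $\varrho_t(\Omega)$. Its Frobenius norm is bounded, by (15) with $u=\varrho_t$. Its diagonal entries in the basis $\Phi$ are $E_{jj}=\mu_j(\varrho_t)-\nu_j(\varrho_t)$. The quantity $V_t=\sum_j\nu_j[\{\varrho_t-\varrho_t(y_j)\}^2]$ satisfies $\int V_t\,dt\le C\sum_jv_j$.

Taylor expansion of the logarithm and the Cauchy–Schwarz inequality give
$$\begin{aligned}\sum_j\log\mu_j(\varrho_t)&=\sum_j\log\nu_j(\varrho_t)+\sum_j\frac{E_{jj}}{\nu_j(\varrho_t)}+O\Big(\sum_jE_{jj}^2\Big)\\&=\operatorname{tr}\log\varrho_t(\Omega)+\operatorname{tr}\{E\varrho_t(\Omega)^{-1}\}+O\Big(V_t+\sqrt{V_t}+\sum_jE_{jj}^2\Big).\end{aligned}$$
The two traces do not depend on the basis, and neither does $\det\Phi^TR\Phi$. In view of (9), it suffices to prove
$$\sum_j\int E_{jj}^2\,dt\le C\Big(1+\sum_jv_j\Big) \tag{22}$$
and to apply the expansion to both $\Phi$ and $\Phi_q$.

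If $|t-y_j|\ge C_2+1$, then $|E_{jj}|\le C(\mu_j+\nu_j)\{|y-t|\le C_2\}$. By (12), both the supremum and the integral of this bound over such $t$ are at most $C(b_j+v_j)$.

If $|t-y_j|<C_2+1$, replace $p_j$ by $p_j'$, which changes $E_{jj}$ by $O(\sqrt{v_j})$. Expand $\varrho_t$ to first order in $x$ at $x_j$. By (6), the affine part contributes nothing to $\langle Ep_j',p_j'\rangle$. The remainder is at most
$$C\frac{(x-x_j)^2}{x_j(x+x_j)}$$
in absolute value. Its integral under the spectral measure of $p_j'$ is $O(v_j)$. Its integral against $|p_j'|^2$ is $O(b_j+v_j)$, by the first identity in (10) and Lemma 1(ii).

The two cases give $\int E_{jj}^2dt\le C(b_j^2+v_j)$. For $y_j\le-C$, (11) implies $b_j^2\le Cv_j+Cb_je^{-y_j}/n$. Since $-\log n\le y_j\le y(\pi)$, the first bound in (11) then yields $\sum_jb_j^2\le C(1+\sum_jv_j)$. This proves (22). ∎

## References

[1] T. Krivobokova, P. Serra, F. Rosales, K. Klockmann, Joint non-parametric estimation of mean and auto-covariances for Gaussian processes, arXiv:1812.06948.

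[2] J. Pearl, On coding and filtering stationary signals by discrete Fourier transforms, IEEE Trans. Inform. Theory 19 (1973) 229–232.

[3] M. Unser, On the approximation of the discrete Karhunen–Loève transform for stationary processes, Signal Processing 7 (1984) 231–249.

[4] K. Klockmann, T. Krivobokova, Efficient nonparametric estimation of Toeplitz covariance matrices, Biometrika 111 (2024) 843–864.

[5] S. Subba Rao, J. Yang, Reconciling the Gaussian and Whittle likelihood with an application to estimation in the frequency domain, arXiv:2001.06966.

[6] M. A. Thornton, Karhunen–Loève transforms of autoregressive windows based on matched symmetry groups, arXiv:2611.11624.

[7] R. Dahlhaus, Small sample effects in time series analysis: a new asymptotic theory and a new estimate, Ann. Statist. 16 (1988) 808–841.

[8] A. Israel, The eigenvalue distribution of time-frequency localization operators, arXiv:1502.04404.

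[9] T. Kato, Perturbation Theory for Linear Operators, Springer, 1966.

[10] B. Alpert, G. Beylkin, R. Coifman, V. Rokhlin, Wavelet-like bases for the fast solution of second-kind integral equations, SIAM J. Sci. Comput. 14 (1993) 159–184.

[11] I. J. Schoenberg, Cardinal Spline Interpolation, SIAM, 1973.

[12] B. Simon, Orthogonal Polynomials on the Unit Circle, Part 1, American Mathematical Society, 2005.
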